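\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{The Arithmetic Complexity of Rational Minimax Approximants of Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For special degrees, Zolotarev's rational minimax approximants of $\sqrt z$ obey a recursion whose cost is logarithmic in the degree. We study how far this phenomenon extends. Let $p\ge3$ be an integer and let $\alpha\in(0,1)$ be transcendental. We prove that exact evaluation of the best relative approximant of type $(m,m)$ to $z^{1/p}$ on $[\alpha,1]$ requires at least $cm/\log(pm)$ arithmetic operations, and at least $c\sqrt{m/\log(pm)}$ nonscalar ones, even if arbitrary constants may be precomputed. Up to the logarithms, these are the costs of a general rational function of that type. In contrast, the best relative approximants of $\sqrt z$ of types $(m,m-1)$ and $(m,m)$ can be evaluated in $O(\log m)$ operations for every $m$. This holds on any finite union of compact positive intervals, with a constant exponential in the number of intervals. The lower bound comes from an exponentially large braid orbit, and the upper bound from a chain of isogenies.
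\end{abstract}

\section{Introduction}

Many algorithms for the square root of a matrix $A$ evaluate a rational function of $A$ of very high degree at very low cost. Newton's iteration, for example, doubles the degree with each matrix inversion. Gawlik~\cite{G1}, building on Nakatsukasa and Freund~\cite{NF} and on older work on the scaled Newton iteration~\cite{Ru,Ni}, showed that the \emph{best} rational approximants can be produced in the same way. With suitable rational functions $\rho_k$ of a fixed type, the recursion
\begin{equation}\label{zolo}
f_{k+1}(z)=f_k(z)\,\rho_k\!\left(\frac{z}{f_k(z)^2}\right),\qquad f_0(z)=1,
\end{equation}
generates scalar multiples of Zolotarev's minimax approximants of $\sqrt z$ on an interval. Their degrees grow geometrically with $k$. Thus, for certain $m$, the solution of an optimization problem with about $2m$ unknowns is evaluated in $O(\log m)$ operations.

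Gawlik stressed how unexpected this is, and he proposed the $p$th root as a next target. Analogues of~\eqref{zolo} for $z^{1/p}$ were developed in~\cite{G2,GN}. They converge rapidly, but those papers point out that the functions they generate are no longer minimax when $p\ge3$. This leaves open whether some other recursion, perhaps a coupled one with several sequences, generates the minimax approximants. As far as we know, the only available lower bound on their cost has been the trivial one, $\log_2m$. There is a gap for $p=2$ as well. Composition reaches type $(m,\ell)$ in logarithmically many operations only if $m+\ell+1$ has small prime factors, and it applies to a single interval.

In this paper we address both questions. For each $p\ge3$, each $m$, and all but finitely many $\alpha$, we show that the type $(m,m)$ minimax approximant of $z^{1/p}$ on $[\alpha,1]$ is nearly as expensive as a general rational function of that type. The bound applies to all arithmetic programs, and therefore to recursions of every form. For $p=2$ we show that a coupled recursion of logarithmic length exists for every degree and every finite union of intervals.

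Both results start from one observation. If $r$ is a minimax approximant of $z^{1/p}$ on an interval, then $r(z)^p/z$ has only four critical values. Moving these values along closed paths turns $r$ into other rational functions, and for generic parameters all of them cost the same as $r$. For $p\ge3$ we show that exponentially many functions arise in this way, which is more than short programs can produce. For $p=2$ the four critical values give a map to an elliptic curve, and this map can be factored in a higher dimension.

We rely on several earlier ideas. Strassen~\cite{St} and Heintz and Sieveking~\cite{HS} proved that certain polynomials with algebraic coefficients are hard to evaluate. The principle that a function with many conjugates is hard comes from~\cite{HS}. Our main task is to exhibit the conjugates of a minimax approximant. The description of optimal multiband filters by maps from hyperelliptic curves to elliptic curves is due to Bogatyrev~\cite{Bo}. The device of embedding an isogeny in one of smooth degree and higher dimension comes from Kani~\cite{Ka} and Robert~\cite{Ro}. Robert used it over finite fields to evaluate isogenies in polylogarithmic time; compare the square-root bound in~\cite{BDLS}. On a single interval, our upper bound is essentially a transfer of his construction.

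Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:practical} discusses their meaning for matrix computations.

\section{Statement of Results}\label{sec:results}

Let $\mathcal R_{m,\ell}$ be the set of real rational functions with numerator degree at most $m$ and denominator degree at most $\ell$. For integers $p\ge2$, $m\ge1$ and for $\alpha\in(0,1)$, let $r_m(\cdot\,;p,\alpha)$ be the unique minimizer of
\[
\max_{z\in[\alpha,1]}\bigl|r(z)z^{-1/p}-1\bigr|
\]
over $\mathcal R_{m,m}$.

A \emph{program} is a finite sequence of elements of $\C(z)$. Each is the sum, difference, product or quotient of two operands, and an operand is $z$, a complex constant, or an earlier element. The constants are free and may depend on everything except $z$. Let $L(r)$ be the least length of a program that computes $r$. Let $L_*(r)$ be the least number of multiplications and divisions when linear combinations with constant coefficients are not counted. At a matrix argument, $L_*$ counts matrix products and linear solves.

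For every $r\in\mathcal R_{m,m}$, Horner's rule gives $L(r)\le4m+1$, and the Paterson--Stockmeyer method~\cite{PS} gives $L_*(r)=O(\sqrt m)$. An operation at most doubles the largest degree, so $L(r)\ge\log_2\deg r$.

\paragraph{Higher roots}
Our main result shows that these general methods are nearly optimal when $p\ge3$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $p\ge3$ and $m\ge1$. For every $\alpha\in(0,1)$ outside a finite set of algebraic numbers, which depends on $p$ and $m$, the function $r=r_m(\cdot\,;p,\alpha)$ satisfies
\[
L(r)\ge\frac{cm}{\log(pm)},\qquad L_*(r)\ge c\sqrt{\frac{m}{\log(pm)}}.
\]
\end{theorem}

The theorem rests on a count of analytic continuations. Let $\varepsilon$ be the relative error of $r=r_m(\cdot\,;p,\alpha)$, and put
\begin{equation}\label{normal}
\tilde r(z)=\frac{r(\gamma z)}{r(0)},\qquad \gamma=\left(\frac{r(0)}{1-\varepsilon}\right)^p,\qquad \lambda=\left(\frac{1+\varepsilon}{1-\varepsilon}\right)^p.
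\end{equation}
We will see that $r(0)\notin\{0,\infty\}$, so that $\tilde r(0)=1$, and that the critical values of $\tilde r(z)^p/z$ are $0,1,\lambda,\infty$. As $\lambda$ moves in $\C\setminus\{0,1\}$, the function $\tilde r$ continues analytically and keeps these two properties.

\begin{theorem}\label{thm:branches}
If $p\ge3$, then this continuation has at least $2^{\lfloor(m-1)/2\rfloor-1}$ distinct branches over each $\lambda\in\C\setminus\{0,1\}$.
\end{theorem}

\paragraph{The square root}
For $p=2$, logarithmic cost needs neither a special degree nor a single interval.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $S$ be a union of $\nu$ disjoint compact real intervals of positive length, and let $m\ge1$. Then $L(r)\le C^\nu\log(2m)$ in each of the following cases.
\begin{enumerate}
\item[(i)] $S\subset(0,\infty)$, $\ell\in\{m-1,m\}$, and $r$ minimizes $\max_S|r(z)/\sqrt z-1|$ over $\mathcal R_{m,\ell}$.
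\item[(ii)] $f:S\to\{-1,1\}$ is continuous and nonconstant, and $r$ minimizes $\max_S|r-f|$ over $\mathcal R_{m,m}$, with error less than $1$.
\end{enumerate}
\end{theorem}

Case (ii) is the problem of the optimal multiband filter. Both cases follow from a recursion that takes the place of~\eqref{zolo}.

\begin{theorem}\label{thm:recursion}
Let $R$ be a rational function of degree $n\ge1$, and let $g\ge1$. Suppose there are four distinct values whose preimages under $R$ include at most $2g+2$ points of odd multiplicity in total. Put $\kappa=\lfloor\log_2n\rfloor+1$. Then $R$ is a ratio of two linear forms in $v_\kappa$, where
\[
v_{j+1}=\Phi_j(v_j),\qquad j=0,\dots,\kappa-1.
\]
Here the vectors $v_j$ have at most $3^{g+1}$ entries, and the $\Phi_j$ are homogeneous quadratic maps with constant coefficients. The entries of $v_0$ have the form $A(z)+B(z)\sqrt{\Delta(z)}$, with polynomials of degree $O(g)$ and a common $\Delta$. In particular, $L(R)\le C^g\log(2n)$ for an absolute constant $C$.
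\end{theorem}

Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} separate the square root from all higher roots by an exponential gap.

\begin{corollary}
Fix a transcendental $\alpha\in(0,1)$ and an integer $p\ge2$. As $m\to\infty$,
\[
L\bigl(r_m(\cdot\,;p,\alpha)\bigr)=
\begin{cases}\Theta(\log m),&p=2,\\ m^{1-o(1)},&p\ge3.\end{cases}
\]
\end{corollary}

\section{Proofs}\label{sec:proofs}

After recalling some standard facts, we prove Theorems~\ref{thm:branches}, \ref{thm:lower}, \ref{thm:recursion} and~\ref{thm:upper}, in that order.

\subsection{Background}

\paragraph{Extremal points}
Let $f$ and $w>0$ be continuous on a finite union $S$ of compact intervals. Suppose that $r=P/Q\ne0$ minimizes $\max_S|w(r-f)|$ over $\mathcal R_{m,\ell}$, with positive error. Let $P,Q$ be coprime, of degrees $m',\ell'$. Then the number of points where the maximum is attained is at least
\begin{equation}\label{extremal}
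\max(m+\ell',\,m'+\ell)+2.
\end{equation}
Indeed, the first-order variations of $r$ are $(P_1Q-PQ_1)/Q^2$. By a dimension count, their numerators fill the space of polynomials of degree at most $\max(m+\ell',m'+\ell)$. With fewer extremal points, we could interpolate the signs of the error and reduce it. If $S$ is one interval, the minimizer is unique and its error alternates in sign on that many extremal points~\cite[Chapter II]{Ak}.

\paragraph{Branched coverings}
Let $R$ be a rational function of degree $N$ with critical values in $\{0,\lambda_1,\lambda_2,\infty\}$. The $N$ preimages of a base point are called \emph{sheets}. Lifting a standard system of loops gives permutations $g_1,\dots,g_4$ of the sheets with product $1$. Their simultaneous conjugacy class determines $R$ up to a M\"obius change of $z$.

If $\lambda_1$ and $\lambda_2$ move in $\C\setminus\{0\}$ without meeting, the covering deforms uniquely and holomorphically. Exchanging them by a suitable half turn replaces $(g_2,g_3)$ by $(g_2g_3g_2^{-1},g_2)$. Carrying $\lambda_1$ once around $0$ conjugates $g_1$ and $g_2$ by $(g_1g_2)^{\pm1}$. See~\cite{Fu} and~\cite[Chapters 1 and 5]{LZ}.

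\paragraph{B\'ezout's inequality}
The common zero set in $\C^\mu$ of any family of polynomials of degree at most $D$ has at most $D^\mu$ irreducible components~\cite{He}.

\paragraph{Abelian varieties}
We use the following facts from~\cite{BL}. A principally polarized abelian variety is a complex torus $V/\Lambda$ with a unimodular Riemann form $\langle\cdot,\cdot\rangle$. A homomorphism $F$ between two such varieties has an adjoint $F^\dagger$ with respect to their forms. If a line bundle $\Theta$ defines a principal polarization in dimension $d$, then $\Theta^3$ is very ample and has $3^d$ independent sections. Every section of $\Theta^6$ is a quadratic form in these~\cite[Theorem 7.3.1]{BL}.

A curve of genus $g$ has degree $g$ with respect to the principal polarization of its Jacobian. A map of degree $n$ from the curve to an elliptic curve induces a homomorphism $F$ on the Jacobian with $FF^\dagger=n$.

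\subsection{Proof of Theorem~\ref{thm:branches}}

Throughout, $p\ge3$, $q=p-1$ and $N=pm+1$. Write $r_m(\cdot\,;p,\alpha)=r=P/Q$ in lowest terms, and put
\[
R(z)=r(z)^p/z,\qquad W=pz(P'Q-PQ')-PQ,\qquad \lambda_\pm=(1\pm\varepsilon)^p.
\]
We have $0<\varepsilon<1$, since a small positive constant has relative error less than $1$. Also $R'/R=W/(zPQ)$.

\begin{lemma}\label{lem:structure}
Each of $P$ and $Q$ has $m$ simple negative zeros. The polynomial $W$ has degree $2m$, and its zeros cut $[\alpha,1]$ into $2m+1$ intervals, each of which $R$ maps homeomorphically onto $[\lambda_-,\lambda_+]$.
\end{lemma}

\begin{proof}
Let $m',\ell'$ be the degrees of $P,Q$. Since $p(m'-\ell')\ne1$, the degree of $W$ is $m'+\ell'$. Every interior alternation point is a zero of $W$, so~\eqref{extremal} gives $m+\max(m',\ell')\le m'+\ell'$. Hence $m'=\ell'=m$, and the alternation points are the $2m$ zeros of $W$ together with $\alpha$ and $1$. This proves the second assertion.

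It follows that $F(z)=P(z)-Q(z)z^{1/p}$ has $2m+1$ zeros in $(\alpha,1)$. Let $\omega$ be the monic polynomial with these zeros. If $\phi$ is a polynomial of degree less than $m$, then $\phi F/\omega$ is analytic off $(-\infty,0]$ and is $O(|z|^{-2+1/p})$ at infinity. Integrating around the cut gives
\[
\int_0^\infty \phi(-t)\,Q(-t)\,\frac{t^{1/p}}{\omega(-t)}\,dt=0.
\]
The weight has constant sign, so $Q$ changes sign $m$ times on $(-\infty,0)$. The same argument applied to $z^{-1/p}F$ handles $P$.
\end{proof}

Thus $R$ has degree $N$. It has $m$ zeros and $m$ poles of order $p$, a simple pole at $0$, and a simple zero at $\infty$. Its other critical points are simple and lie over $\lambda_\pm$.

\paragraph{States and moves}
A \emph{state} is a triple $(\tau,a,b)$ of permutations of the sheets with $a^2=b^2=1$, taken up to simultaneous conjugation. It encodes the tuple $(g_1,\dots,g_4)=(\tau a,a,b,(\tau b)^{-1})$. Products act from right to left. With $\pi=ab$, the two motions of the critical values give moves $H$ and $T$, whose powers are
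\[
H^s(\tau,a,b)=(\tau\pi^{-s},\pi^sa,\pi^sb),\qquad T^s(\tau,a,b)=(\tau,a,\tau^sb\tau^{-s}).
\]
We also write $(\tau,a,b)^*=(\tau,b,a)$. The formulas give $(HX)^*=H^{-1}X^*$ and, after conjugation by $\tau$, $(TX)^*=T^{-1}X^*$.

We picture the cycles of $\tau$ as circles, and we call the transpositions in $a$ and $b$ \emph{chords}. The move $T$ advances both ends of every $b$-chord by one step along their circles.

The orbits of $\langle a,b\rangle$ are called \emph{clusters}. If $\pi^s$ is the identity on a cluster, then $H^s$ leaves the values of $\tau,a,b$ on that cluster unchanged. This holds for a path of $k$ sheets when $k$ divides $s$. It holds for every $s$ on a \emph{double chord}, meaning an $a$-chord that is also a $b$-chord.

If a cluster is a path with an odd number $k$ of sheets, we number them $0,1,-1,2,-2,\dots$ modulo $k$, starting from the end fixed by $b$. Then $a(x)=1-x$, $b(x)=-x$ and $\pi(x)=x+1$. On this cluster, $H^s$ produces
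\begin{equation}\label{turn}
\tau_{\rm new}(x)=\tau(x-s),\qquad a_{\rm new}(x)=1+s-x,\qquad b_{\rm new}(x)=s-x.
\end{equation}

Choose a base point $w_0\in(\lambda_-,\lambda_+)$. Let $a$ and $b$ come from loops that reach $\lambda_-$ and $\lambda_+$ along the real axis, and let $\tau$ come from the circle $|w|=w_0$. Call the resulting state $X_R$.

\begin{lemma}\label{lem:initial}
In $X_R$, the chords form a single path $y_0,y_1,\dots,y_{2m}$ that begins with an $a$-chord. Each cycle of $\tau$ contains exactly one $y_i$. That cycle has length $1$ for even $i$ and length $q$ for odd $i$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:structure}, the sheets in $[\alpha,1]$ form a path that contains all $2m$ chords. Its chords alternate between $a$ and $b$, so we may list it from the end with an $a$-chord.

Suppose that two of these sheets, $y<y'$, lie on one cycle of $\tau$. Then they lie on one component of $\{|R|=w_0\}$. This component is a Jordan curve symmetric about the real axis, so it meets the extended real axis only at $y$ and $y'$. All zeros and poles of $R$ therefore lie on one side of it. The maximum principle, applied to $R$ and $1/R$ on the other side, makes $R$ constant. This is impossible. On the other hand, the covering is connected, so each cycle contains at least one $y_i$.

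Let $n_i$ be the length of the cycle through $y_i$. The cycles of $\tau a$ have lengths $n_0+n_1,\dots,n_{2m-2}+n_{2m-1}$ and $n_{2m}$. Those of $\tau b$ have lengths $n_0$ and $n_1+n_2,\dots,n_{2m-1}+n_{2m}$. Each list must consist of $m$ entries $p$ and one entry $1$. This determines the $n_i$.
\end{proof}

In particular, $X_R$ does not depend on $\alpha$. Reversing the path shows that $X_R^*=X_R$. Hence the orbit $\mathcal O$ of $X_R$ under $H$ and $T$ is closed under $*$. We will find in $\mathcal O$ a state with two long periodic parts, and then show that these parts can be shortened in two distinguishable ways at every step.

\paragraph{Arms}
A \emph{right arm} of length $h\ge0$ and twist $t\in\Z/q$ consists of fixed points $A_1,\dots,A_{h+1}$ of $\tau$ and cycles $B_1,\dots,B_h$ of length $q$. Each $B_j$ has marked sheets $U_j$ and $V_j=\tau^tU_j$. The arm is \emph{attached} at a sheet $M$ outside it, and the chords that meet the arm are exactly
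\[
b:\ \{M,A_1\},\qquad a:\ \{A_j,U_j\},\qquad b:\ \{V_j,A_{j+1}\}\qquad(1\le j\le h).
\]
A \emph{left arm}, written with primes, is defined in the same way with $a$ and $b$ exchanged and with $V_j'=\tau^{-t}U_j'$.

The move $T$ adds $1$ to the twist of either kind of arm. It advances the point of attachment of a right arm by one step and fixes that of a left arm. The operation $*$ exchanges right and left arms and negates their twists.

Let $\mathcal C(h,t)$ be the class of states that have disjoint right and left arms of length $h$ and twist $t$, attached at the same sheet $M$. Nothing is assumed about the rest of the state.

\begin{lemma}\label{lem:open}
Let $X\in\mathcal C(h,t)$ with $h\ge1$ and $1\le t\le q-1$. In $H^{\pm12}X$, the sheets of $\{M,A_1,A_1'\}\cup B_1\cup B_1'$ are consecutive on one cycle. Give them the positions $-p,\dots,p$. Then $M$ is at $-p$, and position $p$ is followed by the old successor of $M$. What remains of the arms are arms of length $h-1$ and twist $t$. Their points of attachment, and all other chords that meet these positions, are as follows.
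\[
\begin{array}{c|c|c|c|c}
 & a\text{-chords} & b\text{-chords} & \text{right arm} & \text{left arm}\\ \hline
H^{12}X & \{0,q\},\ \{-q,p\} & \{-q,0\},\ \{-p,q\} & t-q & q-t\\
H^{-12}X & \{-q,0\},\ \{-p,q\} & \{0,q\},\ \{-q,p\} & t & -t
\end{array}
\]
\end{lemma}

\begin{proof}
Since $t\not\equiv0\pmod q$, the cluster of $M$ is the path $U_1,A_1,M,A_1',U_1'$. Its sheets have the numbers $0,1,4,2,3$ modulo $5$. Every other cluster that meets the arms is a path of at most three sheets, and is unaffected by $H^{\pm12}$.

For $s=12\equiv2$, formula~\eqref{turn} arranges the sheets in the order
\[
M,\quad A_1',\quad \tau U_1,\dots,\tau^qU_1,\quad \tau U_1',\dots,\tau^qU_1',\quad A_1,
\]
followed by $\tau M$. The new $a$-chords are $\{U_1,U_1'\}$ and $\{A_1,A_1'\}$. The new $b$-chords are $\{A_1',U_1\}$ and $\{M,U_1'\}$.

For $s=-12\equiv-2$, the order is
\[
M,\quad A_1,\quad \tau U_1',\dots,\tau^qU_1',\quad \tau U_1,\dots,\tau^qU_1,\quad A_1',
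\]
again followed by $\tau M$. The new $a$-chords are $\{A_1,U_1'\}$ and $\{M,U_1\}$. The new $b$-chords are $\{U_1',U_1\}$ and $\{A_1,A_1'\}$.

In both cases the remaining arms are attached at $V_1=\tau^tU_1$ and $V_1'=\tau^{q-t}U_1'$. Reading off the positions gives the table.
\end{proof}

\begin{lemma}\label{lem:arms}
For $0\le h\le(m-1)/2$, the orbit $\mathcal O$ contains a state in $\mathcal C(h,-1)$.
\end{lemma}

\begin{proof}
On a cycle whose sheets have consecutive integer positions, write $[x;n]$ for the chord $\{x-n/2,\,x+n/2\}$. We call $x$ its center. Put
\[
x_l=-\tfrac12\quad(l\text{ even}),\qquad x_l=\tfrac{p-3}{2}\quad(l\text{ odd}).
\]
Let $w=m-1-2h$, and define $X_h\in\mathcal C(h,-1)$ as follows. The sheets outside the arms form a single cycle $\Z/(pw+q)$, with $M=0$. The chords outside the arms are
\[
a:\ [-x_l;\,pl-1],\qquad b:\ [x_l;\,pl-1]\qquad(1\le l\le w).
\]
Explicitly, the $b$-chords are $\{-pi,\,pi-1\}$ for $l=2i$ and $\{-pi-1,\,pi+p-2\}$ for $l=2i+1$. The $a$-chords are their negatives. All endpoints are nonzero and smaller in modulus than half the length of the cycle. The positive endpoints of the four kinds of chord are congruent to $-1,-2,0,1$ modulo $p$. So each of these chords is a cluster by itself, except that for $p=3$ the chords with odd $l$ are double. In either case, even powers of $H$ do not affect them.

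We show by induction that $X_h\in\mathcal O$.

\medskip\noindent\emph{The case $h=0$.}
Number the path of $X_R$ modulo $2m+1$ as in~\eqref{turn}. The sheets $1,\dots,m$ lie on cycles of length $q$, and the others are fixed by $\tau$. In $H^mX_R$ we have $\tau_{\rm new}(x)=\tau(x+m+1)$. Hence there is a single cycle $\Z/N$, on which the sheets $i$ and $m+1+i$ have positions $pi$ and $pi+1$, for $0\le i\le m$.

The new involutions are $a(x)=m+1-x$ and $b(x)=m-x$. Since $pm\equiv-1\pmod N$, the $a$-chords join the positions $\{-pi,\,pi+1\}$ and $\{-pi-1,\,pi+p\}$, and the $b$-chords are their negatives. So the $2m$ chords of $H^mX_R$ are
\begin{equation}\label{fold}
a:\ [x_l+1;\,pl+1],\qquad b:\ [-x_l-1;\,pl+1]\qquad(0\le l<m).
\end{equation}

In $X_0$, the cluster of $M$ is $A_1',M,A_1$, numbered $0,1,2$. By~\eqref{turn}, the move $H^4$ replaces $M$ by three consecutive sheets $M,A_1',A_1$. Placed at $-1,0,1$, they carry the $a$-chord $\{0,1\}$ and the $b$-chord $\{-1,0\}$. Every other chord keeps its center and becomes longer by $2$. So $H^4X_0$ has the $a$-chords $[-x_l;pl+1]$ and the $b$-chords $[x_l;pl+1]$, for $0\le l<m$.

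Apply $T^2$ and subtract $1$ from all positions. The result is~\eqref{fold} with $a$ and $b$ exchanged. Thus $T^2H^4X_0=(H^mX_R)^*$, and $X_0\in\mathcal O$.

\medskip\noindent\emph{The inductive step.}
It suffices to prove that, for $h\ge1$,
\begin{equation}\label{zip}
T\,H^{2h+1}\,T\,H^{12}X_h=X_{h-1}^*.
\end{equation}
We follow the four moves.

First, $H^{12}$ replaces $M$ by the $2p+1$ sheets of Lemma~\ref{lem:open}, with $t=q-1$. Each old chord keeps its center, and its index $l$ increases by $2$. The four new chords have indices $l=1,2$. The right arm is attached at $-1$ and the left arm at $1$.

Next apply $T$. The arms now have twist $0$ and are attached at $0$ and $1$, respectively. The other chords, with indices $l\le w+2$, are
\[
\begin{array}{c|c|c}
 & a\text{-chord} & b\text{-chord}\\ \hline
l=1 & \{0,\,q\} & \{1-q,\,1\}\\
l=2i\ge2 & \{1-pi,\,pi\} & \{1-pi,\,pi\}\\
l=2i+1\ge3 & \{1-q-pi,\,1+pi\} & \{-pi,\,pi+q\}
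\end{array}
\]
Because the twist is $0$, the chords of each arm form one path. The path of the right arm is prolonged by $\{0,q\}$, and that of the left arm by $\{1-q,1\}$. As $q\ge2$, both paths end there, so each has $2h+1$ sheets. The chords with even $l$ are double. Each chord with odd $l\ge3$ is a cluster by itself.

The move $H^{2h+1}$ therefore affects only the last row of the table, where it acts as $H$. Fix one odd $l\ge3$, and let $u_1<u_2<u_3<u_4$ be the four endpoints. The $a$-chord is $\{u_1,u_3\}$ and the $b$-chord is $\{u_2,u_4\}$. The move exchanges the types of these chords and multiplies $\tau$ on the right by $(u_1\,u_3)(u_2\,u_4)$. This interchanges the segments $(u_1,u_2]$ and $(u_3,u_4]$ of the cycle. Both segments have length $q-1$ and contain no other endpoints. In terms of positions, the only effect is that the two chords have exchanged types.

At this point, for every odd $l$, the $a$-chord has center $q/2=1+x_l$ and the $b$-chord has center $1-q/2=-x_l$. For even $l$, both centers equal $\frac12=1+x_l=-x_l$.

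The final $T$ moves the centers of the $b$-chords to $1-x_l$, attaches both arms at $1$, and gives them twist $1$. Subtracting $1$ from all positions yields $X_{h-1}^*$. This proves~\eqref{zip}.
\end{proof}

\begin{lemma}\label{lem:double}
If $X\in\mathcal C(h,t)$ with $1\le t\le q-1$ lies in $\mathcal O$, then $|\mathcal O|\ge2^h$.
\end{lemma}

\begin{proof}
Regard the sheet $M$ as marked. For $h\ge1$, consider the two maps
\[
\Psi_+=T^{2(q-t)}H^{12},\qquad \Psi_-=T^{-2t}H^{-12}.
\]
By Lemma~\ref{lem:open}, each of them brings the right arm to the sheet where the left arm is attached. This sheet, at position $q-t$ or $-t$ respectively, is the new marked sheet $M'$. So both maps send $\mathcal C(h,t)$ into $\mathcal C(h-1,q-t)$.

Each map is injective on marked states. Indeed, the moves are invertible, and the old marked sheet lies a known number of steps behind $M'$.

The two images are disjoint. To see this, note that $T$ changes neither $\tau$ nor $a$, and look at the sheet $\tau^{t+1}M'$. After $\Psi_+$ it has position $p$ and is moved by $a$. After $\Psi_-$ it has position $1$ and is fixed by $a$, because $q\ge2$.

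Repeating this $h$ times gives $2^h$ distinct marked states with arms of length $0$. In such a state, $A_1'$ is fixed by $\tau b$. For every state in $\mathcal O$, the permutation $\tau b$ has exactly one fixed point. So the marked sheet $a(A_1')$ is determined by the state, and the $2^h$ states remain distinct without their marks.
\end{proof}

Lemmas~\ref{lem:arms} and~\ref{lem:double} give $|\mathcal O|\ge2^{\lfloor(m-1)/2\rfloor}$. It remains to pass from states to functions.

Any deformation of $R$ has one simple pole and one simple zero, and its other zeros and poles have order $p$. There is a unique choice of the coordinate $z$ that puts the simple pole at $0$, with residue $1$, and the simple zero at $\infty$. The covering then equals $\tilde r(z)^p/z$ for a unique $\tilde r$ with $\tilde r(0)=1$. For $R/\lambda_-$, this is the normalization~\eqref{normal}.

The pairs $(\lambda,\tilde r)$ reached by continuation thus form a connected, finite, unbranched cover $\mathcal H$ of $\C\setminus\{0,1\}$. Let $d$ be its degree. A word in $H$ and $T$ is realized by a motion of $(\lambda_1,\lambda_2)$ from $(1,\lambda)$ to $(1,\lambda)$ or $(\lambda,1)$. Dividing the covering by $\lambda_1$ along the way gives a path in $\mathcal H$ that ends over $\lambda$ or $1/\lambda$. Its endpoint determines the resulting state. Hence $|\mathcal O|\le2d$, which proves Theorem~\ref{thm:branches}. \qed

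\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Passing to all branches}
For $\lambda\ne0,1$, let $Z_\lambda$ be the set of functions $P/Q$ with complex coefficients such that
\begin{equation}\label{Z}
\begin{gathered}
\deg P=\deg Q=m,\qquad \gcd(P,Q)=1,\qquad P(0)=Q(0)\ne0,\\
W\ \text{ divides }\ (P^p-zQ^p)(P^p-\lambda zQ^p).
\end{gathered}
\end{equation}
For such a function, the critical values of $P^p/(zQ^p)$ lie in $\{0,1,\lambda,\infty\}$. The covering determines $P/Q$, by the normalization above. So $Z_\lambda$ is finite, and the variety $\{(\lambda,r):r\in Z_\lambda\}$ has dimension at most $1$. It contains the connected Riemann surface $\mathcal H$. Hence $\mathcal H$ lies in a single irreducible curve $\Gamma$.

By Lemma~\ref{lem:initial}, every $\alpha$ gives a point of the same $\mathcal H$. Different values of $\alpha$ give different points. Indeed, the component of the preimage of $[1,\lambda]$ that contains the critical points is the segment from $\alpha/\gamma$ to $1/\gamma$.

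Suppose that $L(r_m(\cdot\,;p,\alpha))\le k-2$ for infinitely many $\alpha$. Then $L(\tilde r)\le k$ at infinitely many points of $\Gamma$. The condition $L\le k$ defines a constructible set of coefficients: there are finitely many patterns of operations, and Chevalley's theorem eliminates the constants. An infinite constructible subset of an irreducible curve has finite complement. So, for some $\lambda$, all $d$ branches $r_1,\dots,r_d\in Z_\lambda$ satisfy $L\le k$.

The same reasoning applies to $L_*$, which is unchanged by the normalization. We now bound $d$ in terms of $k$ in both cases. We may assume that $1\le k\le m+2$.

\paragraph{Parametrizing programs}
Fix a program for each $r_i$. Choose a point $z_0$ at which all intermediate results are analytic and all divisors are nonzero. Subtracting from each result its value at $z_0$ puts every program in the form
\[
v_0=z-z_0,\qquad v_j=F_{j,1}+\frac{F_{j,2}\,F_{j,3}}{1+F_{j,4}}\qquad(1\le j\le k),
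\]
where the $F_{j,i}$ are linear forms in $v_0,\dots,v_{j-1}$. For a quotient, this uses the identity $F/(1+G)=F-FG/(1+G)$. The output is a constant plus a linear form. We treat all coefficients as parameters.

When $L\le k$, the forms at each step involve only two of the $v_i$, and the output is a constant plus $v_k$. There are at most $k^{2k}$ patterns, each with $\mu\le8k+1$ parameters. When $L_*\le k$, we use one $v_j$ for each nonscalar operation and allow arbitrary forms. There is then one pattern, with $\mu\le7k^2$.

For $i\ge1$, the coefficient of $(z-z_0)^i$ in $v_j$ is a polynomial in the parameters of degree at most $j(2i-1)$. This follows by induction on $j$. The term $F_{j,1}$ contributes degree at most $1+(j-1)(2i-1)$. Expanding the quotient gives products of $s$ linear forms with $2\le s\le i$, and each contributes degree at most $s+(j-1)(2i-s)$. So the Taylor coefficients $c_0,\dots,c_{2m}$ of the output have degree at most $4mk$.

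\paragraph{Counting}
Consider the linear Pad\'e equations of type $(m,m)$ at $z_0$ for one of the $r_i$. Since $r_i$ has exact degree $m$, their solution is unique up to scale, and it has $Q(z_0)\ne0$. Cramer's rule therefore recovers $P$ and $Q$, with coefficients that are fixed polynomials of degree at most $m+1$ in $c_0,\dots,c_{2m}$.

Use these formulas to define $P$ and $Q$ for every parameter vector. For a given pattern, let $\mathcal U\subset\C^\mu$ be the set of parameter vectors for which~\eqref{Z} holds. The conditions on the degrees, the coprimality and the nonvanishing are Zariski open. Divisibility means that a pseudo-remainder vanishes, and this has degree $O(pm)$ in the coefficients of $P$ and $Q$. So $\mathcal U$ is an open subset of the zero set of polynomials of degree at most $D=O(pm^3k)$.

By B\'ezout's inequality, $\mathcal U$ has at most $D^\mu$ irreducible components. The map $\mathcal U\to Z_\lambda$ is regular and has finite image, so it is constant on each component. Every $r_i$ is in the image for some pattern. Therefore
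\[
2^{\lfloor(m-1)/2\rfloor-1}\le d\le
\begin{cases}k^{2k}D^{8k+1}&\text{in the case of }L,\\ D^{7k^2}&\text{in the case of }L_*.\end{cases}
\]
Taking logarithms gives $m=O(k\log(pm))$ and $m=O(k^2\log(pm))$, respectively, with absolute constants. We always have $L\ge L_*\ge1$. So for a small enough absolute $c$, the bounds of the theorem fail for only finitely many $\alpha$.

Finally, for an integer $k$, the set of $\alpha$ with $L(r_m(\cdot\,;p,\alpha))\le k$ is defined by a first-order formula over the real numbers with integer coefficients. The same is true for $L_*$. By the Tarski--Seidenberg theorem, a finite set of this kind consists of algebraic numbers. \qed

\subsection{Proof of Theorem~\ref{thm:recursion}}

The following lemma is a lattice form of the construction in~\cite{Ka,Ro}.

\begin{lemma}\label{lem:chain}
Let $X_0$ be a principally polarized abelian variety and $E$ an elliptic curve. Let $G:X_0\to E$ be a homomorphism with $GG^\dagger=2^\kappa$. Then $G$ is a composition
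\[
X_0\xrightarrow{\ \phi_0\ }X_1\longrightarrow\cdots\xrightarrow{\ \phi_{\kappa-1}\ }X_\kappa=E\times Y\longrightarrow E.
\]
Here all varieties are principally polarized, $X_\kappa$ has the product polarization, and the last map is the projection. Each $\phi_j$ is an isogeny that pulls the polarization of $X_{j+1}$ back to twice that of $X_j$.
\end{lemma}

\begin{proof}
Write $X_0=V/\Lambda$, of dimension $d$. Let $\omega_1,\omega_2$ be a symplectic basis of the lattice of $E$, and put $\xi_i=G^\dagger\omega_i\in\Lambda$. Then
\[
\langle\xi_1,\xi_2\rangle=2^\kappa,\qquad \langle Gv,\omega_i\rangle=\langle v,\xi_i\rangle.
\]
If $\kappa=0$, then $\xi_1,\xi_2$ span a unimodular sublattice, which splits off orthogonally. Its complement spans the kernel of $G$ on $V$. This gives the product decomposition.

Suppose that $\kappa\ge1$. The images of $\xi_1,\xi_2$ in $\Lambda/2\Lambda$ span an isotropic subspace. Extend it to a maximal isotropic subspace, let $K\subset\Lambda$ be the preimage, and put $\Lambda'=\frac12K$. Then $\Lambda'$ contains $\Lambda$ with index $2^d$. The form $2\langle\cdot,\cdot\rangle$ is integral on $\Lambda'$, and its determinant is $2^{2d}/(2^d)^2=1$. So $X_1=V/\Lambda'$ is principally polarized.

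For $v\in\Lambda'$ we have $\langle v,\xi_i\rangle\in\Z$. Hence $G$ descends to a homomorphism $G_1:X_1\to E$. Its adjoint is $\frac12G^\dagger$, so $G_1G_1^\dagger=2^{\kappa-1}$. Induction completes the proof.
\end{proof}

A M\"obius transformation of the values of $R$ can be absorbed in the two final linear forms. So we may take the four values to be $e_1,e_2,e_3,\infty$. Let $E$ be the elliptic curve $w^2=\prod_i(x-e_i)$, with origin $O$ at infinity.

The function $\prod_i(R(z)-e_i)$ is not a square, since there is no nonconstant map from the sphere to $E$. Adjoining its square root gives a curve $\mathcal X:\ y^2=\Delta(z)$, with $\Delta$ squarefree. This curve is branched over the $z$-sphere exactly at the points of odd multiplicity. Its genus is therefore at most $g$, and we may assume that it equals $g$. There is a map $f:\mathcal X\to E$ of degree $n$ with $x\circ f=R$.

Embed $\mathcal X$ in its Jacobian $J$, using a base point in $f^{-1}(O)$. Then $f$ is the restriction of a homomorphism $F:J\to E$ with $FF^\dagger=n$. Passing to a sublattice gives an isogeny of elliptic curves $\psi:E'\to E$ of degree $2^\kappa-n\ge1$. On $X_0=J\times E'$, the homomorphism $G(u,u')=F(u)+\psi(u')$ satisfies $GG^\dagger=2^\kappa$. Its restriction to $\mathcal X\times\{0\}$ is $f$. Apply Lemma~\ref{lem:chain} to $G$.

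On $X_\kappa=E\times Y$, take $\Theta_\kappa$ to be the product of $\mathcal O_E(O)$ and a line bundle that defines the polarization of $Y$. Working backwards, choose line bundles $\Theta_j$ that define the polarizations and satisfy $\phi_j^*\Theta_{j+1}\cong\Theta_j^2$. This is possible because $\operatorname{Pic}^0$ is divisible.

Embed each $X_j$ in projective space by the $3^{g+1}$ sections of $\Theta_j^3$. The coordinates of $X_{j+1}$ pull back to sections of $\Theta_j^6$, which are quadratic forms in the coordinates of $X_j$. These forms define $\Phi_j$.

The restriction of $\Theta_0^3$ to $\mathcal X\times\{0\}$ has degree $3g$. Divide its coordinate sections by one that is not identically zero. This gives functions on $\mathcal X$ whose poles are bounded by a divisor of degree $3g$. A polynomial in $z$ of degree at most $3g$ clears their finite poles. The resulting functions have the form $A(z)+B(z)y$, with $A$ and $B$ of degree $O(g)$. They are the entries of $v_0$. Then $v_j$ is a vector of homogeneous coordinates for the map $\mathcal X\to X_j$.

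The functions $1$ and $x$ are sections of $\mathcal O_E(3O)$. Choose a section $\sigma$ of the cube of the line bundle on $Y$ that does not vanish identically on the image of $\mathcal X$. Then $x\otimes\sigma$ and $1\otimes\sigma$ are linear forms in the coordinates of $X_\kappa$. Their ratio at $v_\kappa$ is $x\circ f=R$.

To obtain a program, represent $A+By$ by the pair $(A,B)$. Computing $\Delta$ and $v_0$ takes $O(3^gg)$ operations, and each step takes $O(27^g)$. At the end we have $A+By=R\cdot(A'+B'y)$ with $(A',B')\ne(0,0)$. Hence $R=A/A'$ or $R=B/B'$, and one division finishes the computation. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

In case (i), the error $\varepsilon$ lies in $(0,1)$. Let $r$ have exact type $(m',\ell')$. The odd function $R(x)=r(x^2)/x$ has degree $n\le\max(2m',2\ell'+1)\le2m+1$. By~\eqref{extremal}, the error has at least $n+1$ extremal points. At least $n+1-2\nu$ of them are interior to $S$.

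The two square roots of each interior extremal point are local extrema of $R$. So they are points of even multiplicity over the four distinct values $\pm1\pm\varepsilon$. These values have $4n$ preimages, counted with multiplicity. The number of preimages of odd multiplicity is therefore at most
\[
4n-4(n+1-2\nu)=8\nu-4.
\]
Theorem~\ref{thm:recursion} applies with $g=4\nu-3$. We recover $r(z)=xR(x)$ by running the program in $\C(z)[x]/(x^2-z)$, which multiplies its length by a constant.

In case (ii), $r$ is nonconstant, of degree $n\le m$, and its error $\varepsilon$ lies in $(0,1)$. By~\eqref{extremal}, there are at least $2n+2-2\nu$ interior extremal points. So at most $4\nu-4$ preimages of $\pm1\pm\varepsilon$ have odd multiplicity. Since $\nu\ge2$, Theorem~\ref{thm:recursion} applies to $r$ with $g=2\nu-3$. \qed

\section{Practical Considerations}\label{sec:practical}

\paragraph{Matrix iterations}
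Theorem~\ref{thm:lower} covers any iteration for $A^{1/p}$ that builds a fixed rational function of $A$ from $A$ and $I$ by linear combinations, products and solves. The iteration may use several coupled sequences, and its coefficients may change at every step. Suppose that each step has a bounded number of operations, that $p\ge3$, and that $\alpha$ is transcendental. Then the iteration needs $\Omega(m/\log(pm))$ steps to generate the type $(m,m)$ minimax approximant. In this sense, the loss of minimax optimality in~\cite{G2,GN} could not have been avoided by a better design.

The theorem concerns the minimax function itself. It does not prevent a short program from reaching the same accuracy with a function of higher degree, which is what the iterations in~\cite{G2,GN} do.

\paragraph{Limitations}
The lower bound is proved for type $(m,m)$ only. We have not identified the finitely many exceptional values of $\alpha$, so the bound does not apply to a prescribed rational $\alpha$. The constants in Theorems~\ref{thm:upper} and~\ref{thm:recursion} are large, and we make no claim about the numerical stability of the recursion or the cost of finding its coefficients. When the degree can be chosen freely and one interval suffices, the recursion~\eqref{zolo} remains the practical choice.

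\section{Conclusion}

On $[\alpha,1]$ with $\alpha$ transcendental, the square root is the only root whose diagonal minimax approximants can be evaluated at logarithmic cost. For every higher root, they are nearly as hard to evaluate as general rational functions. For the square root, logarithmic cost persists for all degrees and on any fixed finite union of positive intervals. It would be interesting to extend the lower bound to type $(m,m-1)$, to prescribed rational endpoints, and to approximation in the absolute error.

\end{document}
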